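# Maximising a Potential from Individual Rewards: Optimal Rates in Concave Games with Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Mguni et al. (2021) approach continuous stochastic potential games by learning the potential from the agents' noisy rewards and maximising it, with the aim of scaling in the number of agents $N$. We determine how accurate any such method can be when the potential is concave and agents are numerous. Actions are scalar, rewards and the potential's partial derivatives are bounded by one, and error is measured in potential per agent. After $T$ rounds with $N\ge CT\log(2T)$, the minimax error is

$$\Theta\Big(\min\big\{T^{-1/4},\ (L/T)^{1/3},\ (\mu T)^{-1/3},\ (L/(\mu T))^{1/2}\big\}\Big),$$

where $L\in[1,\infty]$ is the smoothness and $\mu\in[0,1/2]$ is the strong concavity. These are the classical rates of one-point gradient methods. The first three are known to be suboptimal for bandit convex optimisation in fixed dimension. Here independent agents attain all four, and no centralised learner can improve on them, even with a single state. For one-state games without smoothness or strong concavity bounds, the minimax regret exponent is $2/3$ for each fixed $N\ge2$ and $3/4$ when $N\ge CT\log(2T)$.

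## 1 Introduction

Traffic networks, markets and sensor arrays contain many agents, each of which adjusts a continuous control and observes a noisy measure of its own success. In a potential game, one function records the incentives of all the agents. It is therefore natural to learn this function and maximise it.

Mguni et al. (2021) develop this approach for continuous stochastic potential games (c-SPGs). They estimate the potential using nearly deterministic policies, then solve the *dual* Markov decision process (MDP) whose reward is the potential. They bound the bias caused by exploration and the effect of a given estimation error. They do not determine how many reward samples a given accuracy requires.

The difficulty is that no agent observes the potential. Each reward contains an unknown term that depends on the other agents' actions. An agent can cancel this term by perturbing its own action at random, but wide perturbations cause bias and narrow ones cause variance. Balancing the two gives error $T^{-1/4}$ for a Lipschitz concave potential and $T^{-1/3}$ for a smooth one. In ordinary bandit optimisation of fixed dimension, better algorithms reach $T^{-1/2}$ up to logarithms.

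In this paper we prove that the slow rates are optimal in games with many agents. The lower bound allows a learner to control every agent and see every reward. It needs $N$ to be at least of order $T\log T$, and some polynomial relation between $N$ and $T$ is necessary. For strongly concave one-state games, we also obtain the optimal rate for locating the unique Nash equilibrium (NE).

The proof hides the maximiser on a high-dimensional ridge. Far from the ridge, rewards carry no information about it. Near the ridge, each agent is charged for its distance from a robust fit to the joint action, and this fit hardly depends on the hidden maximiser. Randomising the agents' weights in the fit makes these charges an exact potential game.

Sec. 2 reviews related work and Sec. 3 gives the model. Sec. 4 presents the lower bound. Sec. 5 gives the matching learner and examines the role of $N$. Proofs are in the Appendix.

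## 2 Related Work

One-point gradient methods have regret exponent $3/4$ for Lipschitz convex losses (Kleinberg, 2004; Flaxman et al., 2005). The exponent is $2/3$ with strong convexity (Agarwal et al., 2010) or smoothness (Saha & Tewari, 2011), and $1/2$ with both (Hazan & Levy, 2014). Other algorithms attain $1/2$ in all these cases, at a polynomial cost in the dimension (Agarwal et al., 2013; Lattimore, 2024).

The closest lower bounds are those of Hu et al. (2016). They show that the slow rates cannot be improved when the objective is accessible only through an abstract biased gradient oracle. Our lower bound applies to every algorithm that observes the rewards themselves.

In smooth strongly monotone games with bandit feedback, Bravo et al. (2018) obtain squared distance $T^{-1/3}$ from equilibrium. Drusvyatskiy et al. (2022) and Ba et al. (2025) improve this to $T^{-1/2}$, up to logarithms, which is the exponent of the single-agent lower bounds (Polyak & Tsybakov, 1990; Shamir, 2013). For potential maximisation by unrestricted learners, we know of no earlier lower bound with a slower exponent.

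Recent methods learn approximate potentials of general-sum games (Kalanther et al., 2026; Chen & Maheshwari, 2026). Our games are exactly potential, so their difficulty is statistical. Fardno & Zahedi (2024) show that a solution of the dual MDP need not be an equilibrium when transitions are controlled. That issue does not arise in our hard games, which have one state.

## 3 Concave Stochastic Potential Games

**Stochastic potential games.** There are $N$ agents with actions in $[-1,1]$, a measurable state space, an arbitrary transition kernel and a discount factor $\gamma\in[0,1)$. Write $X=[-1,1]^N$, and let $\|\cdot\|$ be the Euclidean norm. When $a\in X$ is played in state $s$, agent $i$ receives a random reward $Y_i\in[-1,1]$ with conditional mean $R_i(s,a)$.

The potential condition and the state transitivity condition of Mguni et al. together say that

$$R_i(s,a)=\phi(s,a)+F_i(a_{-i})\tag{1}$$

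for a potential $\phi$ and some functions $F_i$. The dual MDP has value $B^\pi(s)=\mathbb E\sum_{t\ge0}\gamma^t\phi(s_t,a_t)$ under policy $\pi$, and optimal value $B^\star(s)$.

**Definition 1.** For $L\in[1,\infty]$ and $\mu\in[0,1/2]$, the class $\mathcal G(N,L,\mu)$ consists of the games satisfying (1) in which, for every $s$:

- $\phi(s,\cdot)$ is continuously differentiable and $|\partial_i\phi|\le1$ for all $i$;
- $\phi(s,\cdot)+\frac\mu2\|\cdot\|^2$ is concave;
- $\nabla\phi(s,\cdot)$ is $L$-Lipschitz, which is no restriction if $L=\infty$.

Mguni et al. do not assume concavity, so our lower bounds also apply to their larger class.

**The learning problem.** A *learner* plays for $T$ rounds. In each round it sees the state, chooses the joint action and observes all $N$ rewards. It may be adaptive, randomised and computationally unbounded. It then outputs a stationary Markov policy $\pi$, possibly randomised, whose error is

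$$\mathrm{Err}(\pi)=\frac{1-\gamma}{N}\,\sup_s\big(B^\star(s)-B^\pi(s)\big).$$

We divide by $N$ because the potential can have range of order $N$. With one state, $\mathrm{Err}(\pi)=N^{-1}\mathbb E_{a\sim\pi}[\max\phi-\phi(a)]$.

**The rate.** For $T\ge1$, $L\in[1,\infty]$ and any $\mu\ge0$, set

$$\varepsilon(T,L,\mu)=\min\big\{T^{-1/4},\,(L/T)^{1/3},\,(\mu T)^{-1/3},\,(L/(\mu T))^{1/2}\big\},$$

reading $1/0$ as $\infty$. With $\varepsilon=\varepsilon(T,L,\mu)$ we associate two lengths,

$$h=\max\{\varepsilon,\sqrt{\varepsilon/L}\},\qquad r=\min\{1,\sqrt{\varepsilon/\mu}\}.\tag{2}$$

Here $h$ is the width of exploration that accuracy $\varepsilon$ permits, and $r$ is the distance at which maximisers must be distinguished. The definition of $\varepsilon$ gives $T=\varepsilon^{-2}\min\{1/\varepsilon,L\}\min\{1/\varepsilon,1/\mu\}$. Hence

$$\varepsilon h\sqrt T=r,\qquad h\le\sqrt\varepsilon\le1,\qquad h\le r\ \text{ if }\mu\le1.\tag{3}$$

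### 3.1 Link to Team Games and Discussion

In a team game, any two joint actions can be compared by playing them. The terms $F_i$ prevent this. For a sign $\sigma$ and $0<b\le1/8$, consider

$$R_1=-\tfrac18(a_1-a_2)^2+\sigma b(a_1-a_2),\qquad R_2=-\tfrac18(a_1-a_2)^2-\sigma b(a_1-a_2).\tag{4}$$

The potential is $-\frac18(a_1-a_2)^2+\sigma b(a_1+a_2)$. It slopes along the ridge $a_1=a_2$, yet both mean rewards vanish there. The learner must leave the ridge to learn $\sigma$. In the games of Sec. 4, moving far from the ridge does not help either.

States add little difficulty at our normalisation. By (1) and boundedness of the rewards,

$$|\phi(s,a)-\phi(s',a)|=|R_1(s,a)-R_1(s',a)|\le2.\tag{5}$$

State transitivity thus limits the effect of the state to $2/N$ per agent.

With one state and $\mu>0$, the stage game has a unique pure NE $a^\star$, namely the maximiser of $\phi$. This is because coordinatewise optimality implies global optimality for a differentiable concave function on a box.

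## 4 Limits of Learning in Concave c-SPGs

Our main result is the following lower bound.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $T\ge1$, $L\in[1,\infty]$, $\mu\in[0,1/2]$ and $N\ge CT\log(2T)$. For every learner there is a one-state game in $\mathcal G(N,L,\mu)$ on which*

$$\mathbb E\,\mathrm{Err}(\pi)\ge c\,\varepsilon(T,L,\mu).$$

*If $\mu>0$, there is also such a game on which an action $a$ drawn from $\pi$ satisfies*

$$N^{-1}\,\mathbb E\|a-a^\star\|^2\ge c\min\{1,\varepsilon(T,L,\mu)/\mu\}.$$

*In these games every $R_i$ is continuously differentiable, and the rewards are conditionally independent with values in $\{-1,1\}$.*

Taking $N=\lceil CT\log(2T)\rceil$ shows the price of a faster rate. For $\mu=0$, an error guarantee $O(N^pT^{-q})$ valid for all $N,T$ requires $q\le p+1/4$ if $L=\infty$, and $q\le p+1/3$ if $L$ is fixed.

**Constructing the games.** Kashin's theorem (Appendix A) provides an absolute constant $\delta\in(0,1/20]$ and a subspace $V\subseteq\mathbb R^N$ of dimension at least $N/2$ such that

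$$\text{every }v\in V\text{ has at least }5\delta N\text{ coordinates with }|v_i|\ge\delta\|v\|/\sqrt N.\tag{6}$$

Put $\alpha=\delta^2/400$, $\zeta=\delta^4/10^5$ and $\mu'=\mu/(\alpha\zeta)$. Throughout the construction, $\varepsilon,h,r$ are computed from $(T,L,\mu')$, and $\tau=\delta^2\varepsilon N/20$. We assume

$$h\le r,\qquad N\ge T,\qquad \tau\ge2,\qquad \delta N>2.\tag{7}$$

The proof of Theorem 1 treats the case $h>r$ separately.

The ridge is $Q=V\cap[-r,r]^N$. Distance from it is measured by the Huber loss

$$\rho(t)=\begin{cases}\varepsilon t^2/(2h^2),&|t|\le h,\\ \varepsilon(|t|/h-1/2),&|t|>h.\end{cases}$$

By (2), $|\rho'|\le\varepsilon/h\le1$, and $\rho'$ is Lipschitz with constant $\varepsilon/h^2\le L$.

For a hidden point $w\in Q$ and weights $\lambda\in[0,1]^N$, define

$$D(x)=\min_{v\in Q}\sum_i\rho(x_i-v_i),$$

$$J_w(\lambda,x)=\min_{v\in Q}\Big\{\sum_i\lambda_i\rho(x_i-v_i)+\frac{\tau}{r^2N}\|v-w\|^2\Big\}.$$

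The second problem has a unique minimiser $v_w(\lambda,x)$. Since $\|v-w\|^2\le4r^2N$,

$$0\le J_w(\lambda,x)\le D(x)+4\tau.\tag{8}$$

With $\lambda$ uniform on $[0,1]^N$, set

$$A_w(x)=\mathbb E_\lambda J_w(\lambda,x),\qquad m_{w,i}(x)=\mathbb E_\lambda\big[(1-\lambda_i)\,\rho\big(x_i-v_w(\lambda,x)_i\big)\big].$$

Also set $d_i(x)=D(x)-D(0,x_{-i})$, where $(0,x_{-i})$ is $x$ with coordinate $i$ replaced by zero.

To conceal $w$ away from the ridge, we use the smoothed maximum

$$M(y,z)=\max_{0\le p\le1}\{(1-p)y+pz-\tau p^2/2\}.$$

The game $G_w$ has potential and mean rewards

$$\phi_w=-\alpha M(A_w,2D)-\tfrac\mu2\|x\|^2,$$

$$R_{w,i}=-\alpha\big[M(A_w,2D)-M(A_w-m_{w,i},\,2D-2d_i)\big]-\tfrac\mu2x_i^2.\tag{9}$$

The next three propositions assume (7).

**Proposition 1.** *For every $w\in Q$, the game $G_w$ belongs to $\mathcal G(N,L,\mu)$ and has potential $\phi_w$. Each $R_{w,i}$ is continuously differentiable and satisfies $|R_{w,i}|\le3/4$.*

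The random weights are what make the game exactly potential: they ensure that $A_w-m_{w,i}$ does not depend on $x_i$.

Let $K_w=\{x\in X:A_w(x)\le\zeta\varepsilon N\}$.

**Proposition 2.** *The set $K_w$ contains every $x\in X$ with $\phi_w(x)\ge\max\phi_w-\alpha\zeta\varepsilon N/2$. There is a finite set $W\subseteq Q$ with $|W|\ge2^{N/2}$ such that the sets $K_w$, $w\in W$, are at pairwise distance at least $\delta^{3/2}r\sqrt N/36$.*

A successful learner must therefore acquire of order $N$ bits. The last proposition limits what one round can reveal.

**Proposition 3.** *For each $x\in X$ there is a set $\mathcal C(x)\subseteq[-3/4,3/4]^N$ of at most $N^2$ vectors such that, for every $w\in Q$, the vector $(R_{w,i}(x))_{i\le N}$ lies within distance $\frac1{200}\sqrt{N/T}$ of $\mathcal C(x)$.*

One round thus reveals $O(\log N)$ bits plus a small multiple of $N/T$ bits. Over $T$ rounds this is too little.

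**Origins of the ideas.** The fit $v_w$ is a robust regression (Huber, 1964), and its use resembles error correction over the reals (Candès & Tao, 2005). The charges $m_{w,i}$ are averaged marginal contributions, whose connection with potentials is classical (Hart & Mas-Colell, 1989; Ui, 2000). Masking an informative function outside a tube by a soft maximum also appears, as we recall it, in Rajaraman's (2026) lower bound on the dimension dependence of bandit convex optimisation. Bounding information through a cover follows Yang & Barron (1999).

## 5 Learning in Concave c-SPGs

The lower bound is attained by a standard one-point method. It needs no communication and ignores the state. In this section $\varepsilon,h,r$ are computed from $(T,L,\mu)$.

**Algorithm 1 (run by each agent $i$).** Start at $x_{1,i}=0$. In round $t=1,\dots,T$:

1. Draw $u_{t,i}$ independently from the density $p(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$.
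2. Play $a_{t,i}=(1-h)x_{t,i}+hu_{t,i}$ and observe $Y_{t,i}$.
3. Set $g_{t,i}=4u_{t,i}Y_{t,i}/\big(h(1-u_{t,i}^2)\big)$.
4. Let $x_{t+1,i}$ be the projection of $x_{t,i}+\eta_tg_{t,i}$ onto $[-1,1]$.

If $\mu\le\varepsilon$, use $\eta_t=h/\sqrt{10T}$ and let $\bar x$ be the average of $x_1,\dots,x_T$. Otherwise use $\eta_t=4/(\mu(t+1))$ and average with weights proportional to $t$. Output the policy that always plays $\bar x$.

**Algorithm analysis.**

**Theorem 2.** *For every $N,T\ge1$ and every game in $\mathcal G(N,L,\mu)$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Err}\le45\,\varepsilon(T,L,\mu)+8/N.$$

*With one state, the term $8/N$ can be dropped. If in addition $\mu>0$, then*

$$N^{-1}\mathbb E\|\bar x-a^\star\|^2\le\min\{4,\ 90\,\varepsilon(T,L,\mu)/\mu\}.$$

By (3), $\varepsilon\ge T^{-1/2}$, so $8/N\le8\varepsilon$ when $N\ge T$. The two theorems therefore match.

**Corollary 1.** *If $N\ge CT\log(2T)$, the minimax expected error over $\mathcal G(N,L,\mu)$ is $\Theta(\varepsilon(T,L,\mu))$. For its one-state games with $\mu>0$, the minimax mean squared distance per agent from the NE is $\Theta(\min\{1,\varepsilon(T,L,\mu)/\mu\})$. The implied constants are absolute.*

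**Scaling in $N$.** With few agents, a learner can evaluate the potential by changing one action at a time (Monderer & Shapley, 1996).

**Proposition 4.** *On one-state games in $\mathcal G(N,\infty,0)$, some learner has expected error at most $\mathrm{poly}(N,\log(2T))/\sqrt T$.*

The lower bound $T^{-1/4}$ therefore requires $N$ to grow polynomially with $T$.

Such evaluations leave the ridge, which is costly if play during learning counts. Let $\mathrm{Reg}(N,T)$ be the minimax value of $N^{-1}\mathbb E\sum_{t\le T}(\max\phi-\phi(a_t))$ over one-state games in $\mathcal G(N,\infty,0)$.

**Theorem 3.** *(i) For every $N\ge2$,*

$$T^{2/3}/(8N)\le\mathrm{Reg}(N,T)\le\mathrm{poly}(N,\log(2T))\,T^{2/3}.$$

*(ii) If $N\ge CT\log(2T)$, then $cT^{3/4}\le\mathrm{Reg}(N,T)\le11\,T^{3/4}$.*

For a single agent the known exponent is $1/2$. A second agent raises it to $2/3$, and a large population raises it to $3/4$.

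## 6 Conclusion

For concave c-SPGs with bounded rewards and $N\ge CT\log(2T)$, we have found the optimal accuracy per agent with which the dual MDP can be solved from $T$ rounds of rewards. Independent one-point gradient ascent attains it. In this regime, consensus, shared critics and explicit models of the potential can improve the worst-case error only by a constant factor.

Our lower bounds concern the dual value and the location of the equilibrium. They do not bound exploitability, which can be small far from the maximiser. We also leave open the precise population size at which the slow rates begin.

## References

- Agarwal, Dekel & Xiao (2010). Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*.
- Agarwal, Foster, Hsu, Kakade & Rakhlin (2013). Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*
- Ba, Lin, Zhang & Zhou (2025). Doubly optimal no-regret online learning in strongly monotone games with bandit feedback. *Oper. Res.*
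- Bravo, Leslie & Mertikopoulos (2018). Bandit learning in concave N-person games. *NeurIPS*.
- Candès & Tao (2005). Decoding by linear programming. *IEEE Trans. Inf. Theory*.
- Chen & Maheshwari (2026). Distributed learning of α-potential functions in strategic multi-agent systems. arXiv:2610.05516.
- Devolder, Glineur & Nesterov (2014). First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*
- Drusvyatskiy, Fazel & Ratliff (2022). Improved rates for derivative free gradient play in strongly monotone games. *CDC*.
- Fardno & Zahedi (2024). Beyond theorems: a counterexample to potential Markov game criteria. Preprint.
- Flaxman, Kalai & McMahan (2005). Online convex optimization in the bandit setting. *SODA*.
- Hart & Mas-Colell (1989). Potential, value, and consistency. *Econometrica*.
- Hazan & Levy (2014). Bandit convex optimization: towards tight bounds. *NeurIPS*.
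- Hu, Prashanth, György & Szepesvári (2016). (Bandit) convex optimization with biased noisy gradient oracles. *AISTATS*.
- Huber (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*
- Kalanther, Bharvirkar, Sastry & Maheshwari (2026). NePPO: near-potential policy optimization for general-sum multi-agent reinforcement learning. arXiv:2603.06977.
- Kashin (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*.
- Kleinberg (2004). Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*.
- Lacoste-Julien, Schmidt & Bach (2012). A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. Preprint.
- Lattimore (2024). *Bandit Convex Optimisation*. Monograph.
- Mguni et al. (2021). Learning in nonzero-sum stochastic games with potentials. *ICML*; arXiv:2103.09284.
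- Monderer & Shapley (1996). Potential games. *Games Econ. Behav.*
- Polyak & Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*
- Rajaraman (2026). The price of hidden curvature. Preprint, cited from memory.
- Saha & Tewari (2011). Improved regret guarantees for online smooth convex optimization with bandit feedback. *AISTATS*.
- Shamir (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- Ui (2000). A Shapley value representation of potential games. *Games Econ. Behav.*
- Vaaler (1979). A geometric inequality with applications to linear forms. *Pacific J. Math.*
- Yang & Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*

# Appendix

## A Results Used

Besides textbook convex analysis and information theory, we use three results.

**F1 (Kashin, 1977).** There is an absolute $k\in(0,1]$ such that every $\mathbb R^N$ has a subspace $V$ of dimension at least $N/2$ on which $\|v\|_1\ge k\sqrt N\|v\|$.

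This gives (6) with $\delta=k^2/20$. Indeed, suppose $n$ coordinates of a nonzero $v\in V$ have magnitude at least $k\|v\|/(2\sqrt N)$. Then $k\sqrt N\|v\|\le\sqrt n\|v\|+k\sqrt N\|v\|/2$. Hence $n\ge k^2N/4=5\delta N$, and $\delta\le k/2$.

**F2 (Vaaler, 1979).** The intersection of $[-1/2,1/2]^N$ with any $d$-dimensional linear subspace has $d$-dimensional volume at least one.

**F3 (Agarwal et al., 2013; see also Lattimore, 2024).** Suppose a Lipschitz concave function on $[-1,1]^N$ can be evaluated with bounded, conditionally unbiased noise. Some algorithm has expected regret over $n$ evaluations at most $\sqrt n$ times a polynomial in $N$, $\log(2n)$, the Lipschitz constant and the noise bound.

F3 is used only for Proposition 4 and the upper bound in Theorem 3(i).

For two $\{-1,1\}$-valued variables with means $b,b'\in[-3/4,3/4]$, comparison with the $\chi^2$ divergence gives

$$\mathrm{KL}\le\frac{(b-b')^2}{1-b'^2}\le3(b-b')^2.\tag{10}$$

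All lower bounds use conditionally independent rewards of this form. Logarithms are natural.

## B Proof of Theoretical Results

### B.1 Auxiliary Results

We use the notation of Sec. 4 and assume (7).

**Lemma A.** *The functions $D$, $J_w(\lambda,\cdot)$ and $A_w$ are convex and differentiable. Their partial derivatives are bounded by $\varepsilon/h$ in absolute value, and their gradients are $(\varepsilon/h^2)$-Lipschitz. Moreover,*

$$A_w(x)-m_{w,i}(x)=\mathbb E_\lambda J_w\big((0,\lambda_{-i}),x\big),\tag{11}$$

*which does not depend on $x_i$. On $X$ we have $0\le m_{w,i}\le1$ and $|d_i|\le1$.*

*Proof.* Both $D$ and $J_w(\lambda,\cdot)$ are partial minima of jointly convex functions over a convex set. They are therefore convex on $\mathbb R^N$. Subtracting $\varepsilon\|x\|^2/(2h^2)$ from either leaves a minimum of concave functions, which is concave. A convex function with this property is differentiable with an $(\varepsilon/h^2)$-Lipschitz gradient. Taking minima also preserves the Lipschitz constant $\varepsilon/h$ in each coordinate. Averaging gives the same properties for $A_w$.

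The minimiser $v_w$ is unique and hence continuous in $(\lambda,x)$. Danskin's theorem gives $\partial J_w/\partial\lambda_i=\rho(x_i-v_w(\lambda,x)_i)$. For a continuously differentiable $f$,

$$\int_0^1f(t)\,dt-f(0)=\int_0^1(1-t)f'(t)\,dt.$$

Apply this in the variable $\lambda_i$ and average over $\lambda_{-i}$ to obtain (11). When $\lambda_i=0$, the definition of $J_w$ does not involve $x_i$.

The final bounds follow from $|x_i-v_i|\le2$, $|\rho'|\le1$ and $\mathbb E(1-\lambda_i)=1/2$. ∎

Call $\lambda$ *good* if at most $2\delta N$ of its coordinates are below $\delta$. By Chebyshev's inequality,

$$\Pr(\lambda\text{ is not good})\le1/(\delta N)<1/2.\tag{12}$$

**Lemma B.** *Let $\lambda$ be good, $t>0$, $v,v'\in V$ and $x,x'\in X$. Suppose that $\sum_i\lambda_i\rho(x_i-v_i)$ and $\sum_i\lambda_i\rho(x'_i-v'_i)$ are both at most $\delta^2N\rho(t)$. Then at least $\delta N$ indices satisfy all of*

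$$\lambda_i\ge\delta,\qquad|x_i-v_i|\le t,\qquad|x'_i-v'_i|\le t,\qquad|v_i-v'_i|\ge\delta\|v-v'\|/\sqrt N.$$

*Proof.* By (6), at least $5\delta N$ indices satisfy the last condition. At most $2\delta N$ fail the first. An index that satisfies the first and fails the second contributes more than $\delta\rho(t)$ to the first sum, so there are at most $\delta N$ such indices. The same holds for the third condition. ∎

The next lemma is the central estimate. Write $m_w=(m_{w,i})_{i\le N}$, and note that $0\in Q$.

**Lemma C.** *If $x\in X$ and $D(x)\le6\tau$, then $\|m_w(x)-m_0(x)\|\le\delta^{-2}\sqrt{N/T}$ for every $w\in Q$.*

*Proof.* Fix a good $\lambda$. Put $v=v_w(\lambda,x)$, $v'=v_0(\lambda,x)$ and $H(y)=\sum_i\lambda_i\rho(x_i-y_i)$. By (8),

$$H(v),\,H(v')\le10\tau=\delta^2N\rho(h).$$

So Lemma B applies with $t=h$ and $x'=x$.

Every coordinate contributes a nonnegative amount to $\langle\nabla H(v)-\nabla H(v'),v-v'\rangle$. At the indices given by Lemma B, both residuals lie in the quadratic part of $\rho$. Therefore

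$$\langle\nabla H(v)-\nabla H(v'),v-v'\rangle\ge\delta N\cdot\delta\frac{\varepsilon}{h^2}\cdot\frac{\delta^2\|v-v'\|^2}{N}=\frac{\delta^4\varepsilon}{h^2}\|v-v'\|^2.$$

Adding the first-order optimality inequalities for $v$ and $v'$ on $Q$ gives

$$\langle\nabla H(v)-\nabla H(v'),v-v'\rangle\le\frac{2\tau}{r^2N}\langle w,v-v'\rangle\le\frac{\delta^2\varepsilon\sqrt N}{10r}\|v-v'\|.$$

Hence $\|v-v'\|\le h^2\sqrt N/(10\delta^2r)$ for good $\lambda$. For every $\lambda$ we have $\|v-v'\|\le2\sqrt N$.

The function $\rho$ is Lipschitz with constant $\varepsilon/h\le1$. Using (12),

$$\|m_w(x)-m_0(x)\|\le\frac\varepsilon h\,\mathbb E_\lambda\|v-v'\|\le\frac{\varepsilon h\sqrt N}{10\delta^2r}+\frac{2}{\delta\sqrt N}.$$

By (3), $\varepsilon h/r=T^{-1/2}$. Since $\delta\le1/20$ and $N\ge T$, each term is at most $\sqrt{N/T}/(10\delta^2)$. ∎

We also record the properties of $M$. Its gradient is $(1-p,p)$, where $p$ is $(z-y)/\tau$ clipped to $[0,1]$. It satisfies $M(0,0)=0$, $M(y,z)\ge y$ and $M(y+t,z+t)=M(y,z)+t$. Finally,

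$$M(y,z)=z-\tau/2\qquad\text{when }z-y\ge\tau.\tag{13}$$

### B.2 Proof of Main Results

**Proof of Proposition 1.** From (9),

$$R_{w,i}-\phi_w=\alpha M\big(A_w-m_{w,i},\,2D(0,x_{-i})\big)+\frac\mu2\sum_{j\ne i}x_j^2.$$

By Lemma A, this is continuously differentiable and independent of $x_i$. So (1) holds.

The bracket in (9) has absolute value at most $\max\{m_{w,i},2|d_i|\}\le2$. Thus $|R_{w,i}|\le2\alpha+1/4\le3/4$.

The function $f=M(A_w,2D)$ is a maximum of convex functions, so $\phi_w+\frac\mu2\|x\|^2=-\alpha f$ is concave. Its gradient is determined by

$$\nabla f=(1-p)\nabla A_w+2p\nabla D,$$

where $p$ is $(2D-A_w)/\tau$ clipped to $[0,1]$. This gives $|\partial_i\phi_w|\le2\alpha+\mu\le1$.

Since $\|2\nabla D-\nabla A_w\|\le3\sqrt N\varepsilon/h$, the Lipschitz constant of $\nabla f$ is at most

$$\frac{2\varepsilon}{h^2}+\frac{9N\varepsilon^2}{h^2\tau}=\Big(2+\frac{180}{\delta^2}\Big)\frac{\varepsilon}{h^2}\le\frac{181}{\delta^2}L.$$

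The Lipschitz constant of $\nabla\phi_w$ is therefore at most $L/2+\mu\le L$. ∎

**Proof of Proposition 2.** We have $A_w(w)=D(w)=0$. Since $\mu'r^2\le\varepsilon$,

$$\max\phi_w\ge\phi_w(w)\ge-\mu r^2N/2\ge-\alpha\zeta\varepsilon N/2.$$

Any $x$ as in the first claim thus has $\alpha A_w(x)\le-\phi_w(x)\le\alpha\zeta\varepsilon N$, so it lies in $K_w$.

Let $W$ be a maximal subset of $Q$ with pairwise distances at least $r\sqrt N/6$, and let $d=\dim V\ge N/2$. The balls of radius $r\sqrt N/6$ in $V$ centred at the points of $W$ cover $Q$. Each has volume at most

$$\big(\sqrt{2\pi e/d}\cdot r\sqrt N/6\big)^d\le r^d.$$

By F2, $Q$ has volume at least $(2r)^d$. Hence $|W|\ge2^{N/2}$.

Take distinct $w,w'\in W$, with $x\in K_w$ and $x'\in K_{w'}$. By Markov's inequality and (12), some good $\lambda$ satisfies

$$J_w(\lambda,x)+J_{w'}(\lambda,x')\le4\zeta\varepsilon N.$$

Let $v,v'$ be the two minimisers. The quadratic terms give

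$$\|v-w\|^2,\ \|v'-w'\|^2\le80\zeta r^2N/\delta^2\le r^2N/18^2.$$

Consequently $\|v-v'\|\ge r\sqrt N/18$.

Apply Lemma B with $t=\delta h/72$. This is allowed because $\delta^2N\rho(t)=\delta^4\varepsilon N/10368\ge4\zeta\varepsilon N$. As $h\le r$, at least $\delta N$ indices satisfy

$$|x_i-x'_i|\ge\delta r/18-2t\ge\delta r/36.$$

So $\|x-x'\|\ge\delta^{3/2}r\sqrt N/36$. ∎

**Proof of Proposition 3.** Fix $x$ and define

$$\Psi_i(z,m)=-\alpha\big[M(0,z)-M(-m,\,z-2d_i(x))\big]-\tfrac\mu2x_i^2.$$

This function does not depend on $w$. It is $\alpha$-Lipschitz in each argument, and it takes values in $[-3/4,3/4]$ when $m\in[0,1]$. With $z_w=2D(x)-A_w(x)$, we have

$$R_{w,i}(x)=\Psi_i(z_w,m_{w,i}(x)).$$

Suppose first that $D(x)>6\tau$. By (8), $z_w>2\tau$, and so $z_w-2d_i+m_{w,i}\ge2\tau-2\ge\tau$. Identity (13) applies to both terms and gives $R_{w,i}(x)=-2\alpha d_i(x)-\mu x_i^2/2$. This is independent of $w$, so a single vector suffices.

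Suppose instead that $D(x)\le6\tau$. Then $z_w\in[-4\tau,12\tau]$. Choose an $N^{-1/2}$-net $Z$ of this interval with $|Z|\le16\tau\sqrt N+2\le N^2$, and let

$$\mathcal C(x)=\big\{(\Psi_i(z,m_{0,i}(x)))_{i\le N}:z\in Z\big\}.$$

Rounding $z_w$ to $Z$ moves the reward vector by at most $\alpha$. By Lemma C, replacing $m_w$ with $m_0$ moves it by at most $\alpha\delta^{-2}\sqrt{N/T}=\frac1{400}\sqrt{N/T}$. The total is at most $\frac1{200}\sqrt{N/T}$. ∎

**Proof of Theorem 1.** Let $\varepsilon,h,r$ be computed from $(T,L,\mu')$. The formula for the rate gives

$$\varepsilon\ge\sqrt{\alpha\zeta}\;\varepsilon(T,L,\mu).\tag{14}$$

Let $a$ be one draw from the learner's output policy.

*Case 1: $h\le r$.* By (3), $\varepsilon\ge T^{-1/2}$. If $C$ is large enough, then $N\ge CT\log(2T)$ implies (7), $N\ge10$ and $20T\log N\le N$.

Draw $w$ uniformly from $W$ and run the learner on $G_w$. For a mean vector $b$, let $P_b$ be the corresponding product law on $\{-1,1\}^N$. Let $\bar P_x$ be the uniform mixture of the laws $P_b$ with $b\in\mathcal C(x)$. Each such $b$ satisfies $\bar P_x\ge N^{-2}P_b$. Proposition 3 and (10) therefore give, for all $w$ and $x$,

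$$\mathrm{KL}\big(P_{R_w(x)}\,\|\,\bar P_x\big)\le2\log N+\frac{3N}{40000\,T}.$$

Condition on the past and on the chosen action $x$. The mutual information between $w$ and the next reward vector is at most the posterior average of this divergence. By the chain rule and data processing,

$$I(w;a)\le2T\log N+10^{-4}N\le0.1001\,N.$$

Estimate $w$ by the index of the set $K_{w'}$, $w'\in W$, nearest to $a$. Since $\log|W|\ge0.3465\,N$ and $N\ge10$, Fano's inequality shows that this estimate is wrong with probability at least $1/2$. On that event, Proposition 2 gives

$$\mathrm{dist}(a,K_w)\ge\delta^{3/2}r\sqrt N/72.$$

In particular $a\notin K_w$, whereas $a^\star\in K_w$. Averaging over $w$,

$$\mathbb E\,\mathrm{Err}\ge\frac{\alpha\zeta\varepsilon}{4},\qquad\frac1N\mathbb E\|a-a^\star\|^2\ge\frac{\delta^3r^2}{2\cdot72^2}.$$

Both claims follow from (14) and $r^2=\min\{1,\alpha\zeta\varepsilon/\mu\}$.

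*Case 2: $h>r$.* By (3), $\mu>\alpha\zeta$ and $\varepsilon<T^{-1/2}$. By (14), it suffices to prove both lower bounds at order $T^{-1/2}$. This is the classical single-agent rate, and we include a proof for our class.

Put $\ell=(2T)^{-1/4}$ and, for a sign $\sigma$,

$$\psi_\sigma(t)=-\tfrac38t^2+\tfrac\sigma4\ell^2\sin(t/\ell).$$

On $[-1,1]$ we have $|\psi_\sigma|\le3/4$, $|\psi_\sigma'|\le1$ and $-1\le\psi_\sigma''\le-1/2$. The maximiser is $\sigma t^\star$, where $\ell/4\le t^\star\le\ell/2$.

Draw independent uniform signs $\sigma_i$ and set $R_i(x)=\psi_{\sigma_i}(x_i)$. With $\phi=\sum_iR_i$, this game lies in $\mathcal G(N,L,\mu)$.

Fix all signs except $\sigma_i$. By (10), the two possible laws of the interaction have divergence at most $3T(\ell^2/2)^2=3/8$. Pinsker's inequality bounds their total variation distance by $1/2$. Hence $\Pr(\sigma_ia_i\le0)\ge1/4$, and

$$N^{-1}\mathbb E\|a-a^\star\|^2\ge\ell^2/64.$$

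Since $\phi$ is $\frac12$-strongly concave, $\mathbb E\,\mathrm{Err}\ge\ell^2/256$. ∎

**Proof of Theorem 2.** The argument is standard. It treats the gradient at a nearby point as an inexact oracle (Devolder et al., 2014) and uses the averaging of Lacoste-Julien et al. (2012).

Write $\phi_t=\phi(s_t,\cdot)$. Let $\mathbb E_t$ denote expectation given the past and $s_t$. The density $p$ vanishes at $\pm1$ and satisfies $-p'/p=4u/(1-u^2)$ and $\int(p')^2/p=10$. Integration by parts in $u_{t,i}$, together with (1), gives

$$\mathbb E_t\,g_t=\mathbb E_t\nabla\phi_t(a_t),\qquad\mathbb E_t\|g_t\|^2\le10N/h^2.\tag{15}$$

Fix a reference state $s^\circ$, and let $z$ maximise $\phi(s^\circ,\cdot)$. Strong concavity gives

$$\phi_t(z)\le\phi_t(a_t)+\langle\nabla\phi_t(a_t),z-a_t\rangle-\tfrac\mu2\|z-a_t\|^2.$$

Since $|a_{t,i}-x_{t,i}|\le2h$, the smoothness and derivative bounds give

$$\phi_t(x_t)\ge\phi_t(a_t)+\langle\nabla\phi_t(a_t),x_t-a_t\rangle-N\min\{2Lh^2,4h\}.$$

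By (2), the minimum is at most $4\varepsilon$. Also $\|z-a_t\|^2\ge\frac12\|z-x_t\|^2-4h^2N$ and $2\mu h^2\le\varepsilon$. Subtracting,

$$\phi_t(z)-\phi_t(x_t)\le\langle\nabla\phi_t(a_t),z-x_t\rangle-\tfrac\mu4\|z-x_t\|^2+5\varepsilon N.$$

Put $e_t=N^{-1}\mathbb E[\phi_t(z)-\phi_t(x_t)]$ and $\Delta_t=N^{-1}\mathbb E\|z-x_t\|^2$. Projection onto $X$ is nonexpansive, so (15) yields

$$e_t\le\frac{\Delta_t-\Delta_{t+1}}{2\eta_t}-\frac\mu4\Delta_t+\frac{5\eta_t}{h^2}+5\varepsilon.\tag{16}$$

If $\mu\le\varepsilon$, then $r=1$. Summing (16), and using $\Delta_1\le1$ and (3),

$$\frac1T\sum_te_t\le\frac{\sqrt{10}}{h\sqrt T}+5\varepsilon=(\sqrt{10}+5)\varepsilon.\tag{17}$$

If $\mu>\varepsilon$, then $\mu h^2T=1/\varepsilon$ by (3). Multiplying (16) by $t$ gives

$$te_t\le\frac\mu8\big(t(t-1)\Delta_t-t(t+1)\Delta_{t+1}\big)+\frac{20}{\mu h^2}+5\varepsilon t.$$

The first term telescopes. The weighted average of the $e_t$ is thus at most $40/(\mu h^2T)+5\varepsilon=45\varepsilon$.

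In both cases, (5) and concavity give

$$\mathbb E[\phi(s^\circ,z)-\phi(s^\circ,\bar x)]\le45\varepsilon N+4.$$

By (5) again, $(1-\gamma)B^\star\le\phi(s^\circ,z)+2$, while the output policy has $(1-\gamma)B^\pi\ge\phi(s^\circ,\bar x)-2$. This proves the error bound.

With one state, (5) is not needed and the term $8/N$ disappears. The distance bound then follows from $\phi(a^\star)-\phi(\bar x)\ge\frac\mu2\|\bar x-a^\star\|^2$. ∎

**Proof of Proposition 4.** For $a\in X$, let $a^{(i)}=(a_1,\dots,a_i,0,\dots,0)$. By (1),

$$\phi(a)-\phi(0)=\sum_{i=1}^N\big(R_i(a^{(i)})-R_i(a^{(i-1)})\big).$$

So $N+1$ rounds give an unbiased evaluation of $\phi(a)-\phi(0)$, with noise bounded by $4N$. Run the algorithm of F3 for $\lfloor T/(N+1)\rfloor$ evaluations and output the average of its query points. Concavity gives the claim. If $T\le N$, the claim is immediate because the error never exceeds $2$. ∎

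**Proof of Theorem 3.** *(i)* For the upper bound, run the learner of Proposition 4 for $\lceil T^{2/3}\rceil$ rounds and then play its output. Each exploration round costs at most $2$ per agent.

For the lower bound, use game (4) with $b=T^{-1/3}/8$, and give all other agents mean reward zero. Let $\mathcal R_\sigma$ be the expected regret under sign $\sigma$, before division by $N$. With $S=\sum_t(a_{t,1}+a_{t,2})\in[-2T,2T]$,

$$\mathcal R_\sigma=\tfrac18\,\mathbb E_\sigma\sum_t(a_{t,1}-a_{t,2})^2+b\,(2T-\sigma\,\mathbb E_\sigma S).$$

Suppose $\mathcal R_+\le T^{2/3}/8$. By (10), the laws of the interaction satisfy

$$\mathrm{KL}(P_+\|P_-)\le24b^2\,\mathbb E_+\sum_t(a_{t,1}-a_{t,2})^2\le192\,b^2\,\mathcal R_+\le3/8.$$

Their total variation distance is at most $1/2$, so $\mathbb E_+S-\mathbb E_-S\le2T$. Therefore $\mathcal R_++\mathcal R_-\ge2bT=T^{2/3}/4$, which gives $\mathcal R_-\ge T^{2/3}/8$.

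*(ii)* A learner that outputs one of its $T$ played actions uniformly at random has expected error equal to its regret divided by $T$. Theorem 1 thus gives the lower bound.

For the upper bound, run Algorithm 1 with $h=\varepsilon=T^{-1/4}$. We have $|\phi(a_t)-\phi(x_t)|\le2hN$. By (17), the regret is at most $(\sqrt{10}+7)\varepsilon T\le11\,T^{3/4}$. ∎
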